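\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\title{EFX for Chores with Bounded Marginals:\\ Three Agents versus Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\maketitle

\begin{abstract}
We ask how many agents it takes to rule out envy-freeness up to any item (EFX) for chores whose costs have binary marginals. The answer is four. Our main result is that three agents with monotone costs have an EFX allocation whenever two of them have binary marginals. For every $n\ge4$ we give a counterexample with binary marginals and subadditive costs, and for every $n\ge6$ one with binary XOS costs.

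The existence result is a special case of a sharp bound. If all marginals lie in $[0,1]$, the smallest additive EFX error that can be guaranteed is $1/2$ for three agents and $1$ for four or more. For three subadditive agents, each of whom assigns one positive cost to all single chores, the optimal approximation factor is exactly $\sqrt2$. In particular, the lower bound for three agents with general subadditive costs rises from $2^{1/3}$ to $\sqrt2$.
\end{abstract}

\section{Introduction}

When indivisible chores are divided among agents, some envy is usually unavoidable. Envy-freeness up to any item (EFX) asks that this envy be slight: whichever chore an agent drops from her bundle, she should find the remainder no worse than anyone else's bundle. Two agents with monotone costs can always achieve this \cite{BBB+20}, but three agents cannot \cite{CS24}.

A natural restriction is to \emph{binary marginals}, where one more chore raises the cost of a bundle by $0$ or $1$. For goods, this restriction guarantees EFX for any number of agents \cite{BSY23}. For chores it does not \cite{LinLTZ26}. Christoforidis \cite{Chr26} recently showed that binary XOS costs can even exclude every approximation factor below $2$.

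The paper \cite{Chr26} contains two kinds of counterexample. The first has binary marginals and unit costs for single chores, but uses $255$ agents. The second has only three agents and gives a lower bound of $2^{1/3}$ for subadditive costs, but its marginals are not binary. This raises the question of whether one instance can have both features. How few agents does a counterexample with binary marginals need? More generally, how far from EFX can three agents be forced when no chore changes a cost by much?

We answer both questions exactly. With four or more agents, the unavoidable error can be as large as the largest marginal. With three agents, it is at most \emph{half} of the largest marginal. Costs with binary marginals are integers, so for them an error of at most $1/2$ means exact EFX. On a logarithmic scale, the same halving turns a factor $2$ into $\sqrt2$.

\subsection{Our Contributions}

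All costs are monotone. Call a cost function \emph{$\rho$-smooth} if it is positive on nonempty bundles and one more chore multiplies the cost of a nonempty bundle by at most $\rho$. The table lists the best guarantees that hold for all instances with $n$ agents.

\begin{center}
\begin{tabular}{llccc}
\toprule
Costs & Guarantee & $n=2$ & $n=3$ & $n\ge4$\\
\midrule
binary marginals & exact EFX & yes & yes & no\\
marginals in $[0,1]$ & additive error & $0$ & $1/2$ & $1$\\
$\rho$-smooth & approximation factor & $1$ & $\sqrt\rho$ & $\rho$\\
\bottomrule
\end{tabular}
\end{center}

The column $n=2$ is due to \cite{BBB+20}, and the upper bounds for $n\ge4$ follow directly from \cite{BSV21}. We prove the rest.

Our main contribution is the set of upper bounds for three agents (Theorem~\ref{thm:main}). They restrict only two of the agents, and they leave the third free of envy. They need neither subadditivity nor any exchange property. Thus exact EFX allocations exist for three agents with any mixture of binary XOS, binary submodular and binary supermodular costs.

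The matching lower bounds come from an instance with three agents and $68$ chores (Theorem~\ref{thm:three}). It excludes every factor below $\sqrt2$ for subadditive costs, improving on the $2^{1/3}$ of \cite{Chr26}. This factor is optimal when each agent assigns one positive cost to all single chores. For three general subadditive agents, the optimal factor now lies between $\sqrt2$ and the upper bound $2$ of \cite{AADM24}.

Finally, we show that exact EFX can fail for every $n\ge4$ with subadditive costs that have binary marginals (Theorem~\ref{thm:four}), and for every $n\ge6$ with binary XOS costs (Theorem~\ref{thm:xos}). These instances do not give the factor $2$ of \cite{Chr26}. We do not settle binary XOS costs with four or five agents, and we make no claims about running time.

\subsection{Related Work}

\paragraph{Binary marginals.}
Tao, Wu, Yu and Zhou \cite{TWYZ25} proved that EFX allocations exist for binary cancelable costs. For general binary marginals, they obtained envy-free allocations that leave at most $n-1$ chores unassigned. Counterexamples for binary XOS and binary supermodular costs are due to \cite{LinLTZ26}. A different restriction is that every \emph{bundle} costs $0$ or $1$. In that case EFX allocations always exist, by a result of Shah and Verma \cite{SV26}. Our three-agent instance shows that this fails once a third value is allowed.

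\paragraph{Few agents.}
Additive chores need not admit an EFX allocation for any $n\ge4$ \cite{HT26}, while the additive case with three agents is, to our knowledge, open. For three agents with subadditive costs, the best previous bounds we know are those of \cite{AADM24,Chr26} quoted above.

\paragraph{Techniques.}
Our existence proof maintains a partition in which one agent accepts two bundles, an invariant used for goods in \cite{AAC+25}. The final partition does not depend on the third agent, who is therefore \emph{secretive} in the sense of \cite{ABR19}. Our lower bounds extend the counting argument of \cite{Chr26}, which builds on \cite{LinLTZ26}, from pairs and triples to bundles of sizes $k$ and $k+1$. Taking $k$ large lets us replace the many agents by a coloring obtained from the local lemma \cite{EL75}. The passage from cost levels to subadditive costs is the compression of \cite{MS26,Chr26}.

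\section{Preliminaries}

There are $n$ agents, indexed by $[n]=\{1,\dots,n\}$, and a set $M$ of $m$ chores. An allocation $X=(X_1,\dots,X_n)$ partitions $M$ into possibly empty bundles. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ to $S+e$ and $S-e$. A \emph{$k$-set} is a set of $k$ chores.

The \emph{marginals} of $f:2^M\to\mathbb R$ are the differences $f(S+e)-f(S)$. The function is monotone if they are nonnegative, and has binary marginals if they lie in $\{0,1\}$. We write
\[
f^-(S)=\max_{e\in S}f(S-e),\qquad f^-(\emptyset)=-\infty .
\]
If $f$ is monotone, then so is $f^-$, and $f^-\le f$.

Agent $i$ has a monotone cost function $c_i$ with $c_i(\emptyset)=0$. An allocation is \emph{$\alpha$-EFX} if $c_i^-(X_i)\le\alpha\,c_i(X_j)$ for all $i,j$. It is \emph{EFX with error $\gamma$} if $c_i^-(X_i)\le c_i(X_j)+\gamma$ for all $i,j$. Exact EFX corresponds to $\alpha=1$ or $\gamma=0$.

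A cost function $c$ is subadditive if $c(S\cup T)\le c(S)+c(T)$ for all $S,T$. It is binary XOS if $c(S)=\max_{F\in\mathcal F}|S\cap F|$ for some nonempty family $\mathcal F$ of sets. For $\rho>1$, it is $\rho$-smooth if $c(S)>0$ and $c(S+e)\le\rho\,c(S)$ for every nonempty $S$ and every $e$. A subadditive function whose single-chore costs are positive and within a factor $\kappa$ of one another is $(1+\kappa)$-smooth, because $c(S+e)\le c(S)+c(\{e\})\le(1+\kappa)c(S)$.

\paragraph{Probabilistic tools.}
The lower bounds use two facts about events determined by finitely many independent random variables. The \emph{local lemma} \cite{EL75,AS16} concerns events that each have probability at most $q$ and share variables with at most $d$ others. If $\mathrm e\,q(d+1)\le1$, then with positive probability none of them occurs. \emph{Finner's inequality} \cite{Fin92} implies that if each variable is used by at most two of the events $A_1,\dots,A_r$, then $\Pr[A_1\cap\dots\cap A_r]\le\prod_h\Pr[A_h]^{1/2}$.

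\section{Main Existence Result}

This section proves the upper bounds for three agents.

\begin{theorem}\label{thm:main}
Consider three agents with monotone cost functions $c_1,c_2,c_3$.
\begin{enumerate}
\item[(a)] If $c_1$ and $c_2$ have marginals in $[0,1]$, some allocation is EFX with error $1/2$.
\item[(b)] If $c_1$ and $c_2$ have binary marginals, some allocation is EFX.
\item[(c)] If $c_1$ and $c_2$ are $\rho$-smooth, some allocation is $\sqrt\rho$-EFX.
\end{enumerate}
In each case the allocation can be chosen so that agent $3$ envies nobody.
\end{theorem}

\paragraph{Proof overview.}
We look for three bundles such that, whichever one agent $3$ takes, agents $1$ and $2$ can share out the other two. Scale the costs so that marginals are at most $2$ and the permitted error is $1$. Two bundles are then balanced whenever their difference in cost lies in $[-1,1]$. Transferring a chore between them can jump over this interval. Changing only one of them by a chore cannot, and we use the third bundle to make such changes possible.

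We consider partitions in which agent $1$ accepts two bundles and agent $2$ rejects the third. Among them we maximize the cost $\ell$ of agent $2$'s cheapest bundle. To improve on $\ell$, we may let her cost for the third bundle fall as low as $\ell-1$. If she then accepts only that bundle, she can shed chores from the other two while keeping both above $\ell$, which recovers the loss.

\subsection{The main combinatorial tool}

Let $f,g:2^M\to\mathbb R$ be monotone, not necessarily zero on the empty set, and fix a partition of $M$ into three bundles. We say that $f$ \emph{accepts} the bundle $S$ if
\[
f^-(S)\le f(T)+1\qquad\text{for every bundle $T$ of the partition,}
\]
and \emph{rejects} $S$ otherwise. The same terms apply to $g$. Each function accepts its cheapest bundle and every bundle with at most one chore. The partition is \emph{flexible} if each of $f,g$ accepts at least two bundles and each bundle is accepted by at least one of them.

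\begin{lemma}[Flexible partitions]\label{lem:flex}
If $m\ge3$ and $f,g$ have marginals in $[0,2]$, then $M$ has a flexible partition into three nonempty bundles.
\end{lemma}

We deduce the theorem first and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m\le2$, give at most one chore to each of agents $1$ and $2$. So let $m\ge3$. In each case we define $f$ from $c_1$, define $g$ from $c_2$ in the same way, and apply Lemma~\ref{lem:flex}. Agent $3$ takes her cheapest bundle. Each of $f,g$ accepts one of the two remaining bundles, and each of these is accepted by one of $f,g$. Hence they can be labeled $X_1,X_2$ so that $f$ accepts $X_1$ and $g$ accepts $X_2$.

For (a), take $f=2c_1$. Part (b) follows from (a), since $c_1$ and $c_2$ are then integer-valued.

For (c), let $f(S)=2\log_\rho c_1(S)$ for $S\neq\emptyset$ and $f(\emptyset)=\min_e f(\{e\})$. The marginals at nonempty sets lie in $[0,2]$ by smoothness. So do those at the empty set, since $c_1(\{e\})\le c_1(\{e,e'\})\le\rho\,c_1(\{e'\})$ for all $e,e'$. If $|X_1|=1$, then $c_1^-(X_1)=0$. Otherwise, as all bundles are nonempty, acceptance gives $c_1^-(X_1)\le\sqrt\rho\,c_1(X_j)$ for every $j$. The same holds for agent $2$.
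\end{proof}

\subsection{Finding a flexible partition}

\paragraph{Two reductions.}
First, it suffices to find a flexible partition in which empty bundles are allowed. If some bundle is empty, then $f$ accepts $S$ exactly when $f^-(S)\le f(\emptyset)+1$. This inequality implies acceptance in any partition and is preserved when $S$ shrinks, and likewise for $g$. Since $m\ge3$, some bundle has at least two chores. Moving one of them to the empty bundle preserves flexibility, and we repeat this if necessary.

Second, we may assume that $g$ is injective, and hence strictly increasing. Number the chores $e_1,\dots,e_m$ and let
\[
g_\varepsilon(S)=(1-\varepsilon)g(S)+\varepsilon\sum_{j:\,e_j\in S}2^{-j}.
\]
For $0<\varepsilon<1$ its marginals lie in $[0,2]$, and it is injective for all but finitely many $\varepsilon$. If the lemma holds in the injective case, then one partition, with one pattern of accepted bundles, works along a sequence $\varepsilon\to0$. Acceptance is defined by weak inequalities, so it passes to the limit.

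For the rest of this section, assume that $g$ is injective and, for contradiction, that \emph{no partition is flexible}.

\paragraph{Raising the level.}
An ordered partition $(B,C;R)$ is \emph{admissible} if $f$ accepts $B$ and $C$. It is \emph{blocked} if it is admissible and $g$ rejects $R$. Its \emph{level} is $\min\{g(B),g(C)\}$.

\begin{lemma}\label{lem:raise}
If $(B,C;R)$ is admissible and $g$ accepts $R$, then some blocked partition has level greater than $g(R)+1$.
\end{lemma}

\begin{proof}
We use induction on $|B|+|C|$. The partition is not flexible, so $g$ rejects both $B$ and $C$. Hence $R$ is the cheapest bundle for $g$, and there are $x\in B$ and $y\in C$ with
\[
g(B-x)>g(R)+1,\qquad g(C-y)>g(R)+1 .
\]
We claim that one of
\[
(B-x,\,C;\,R+x),\qquad (B,\,C-y;\,R+y),\qquad (B-x,\,C-y;\,R+x+y)
\]
is admissible. By monotonicity, all comparisons with the third bundle remain valid. The first partition can therefore fail only if $f^-(C)>f(B-x)+1$, in which case
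\[
f(B-x)<f(C)-1\le f(C-y)+1 .
\]
If the second also fails, then symmetrically $f(C-y)<f(B-x)+1$. These two inequalities make the third partition admissible.

The resulting admissible partition $(B',C';R')$ has level greater than $g(R)+1$. If it is blocked, we are done. Otherwise we apply the induction hypothesis to it and use $g(R')\ge g(R)$.
\end{proof}

Any partition whose first two bundles are singletons is admissible. Either it is blocked or Lemma~\ref{lem:raise} applies to it. In both cases there is a blocked partition of level greater than $g(\emptyset)$. Let $\ell>g(\emptyset)$ be the largest level of a blocked partition, and call a set $S$ \emph{heavy} if $g(S)>\ell$.

\begin{lemma}[Consequences of maximality]\label{lem:max}
The following statements hold.
\begin{enumerate}
\item[(i)] Every admissible partition $(E,F;D)$ with $g(D)\ge\ell-1$ is blocked.
\item[(ii)] No admissible partition $(E,F;D)$ with $g(D)\ge\ell-1$ has both $E$ and $F$ heavy.
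\item[(iii)] Let $(E,F;D)$ be a partition in which $g(D)\ge\ell-1$, the bundle $F$ is heavy and accepted by $f$, and $f^-(E)\le f(D)+1$. Then no heavy set $L\subseteq E$ satisfies $f^-(L)\le f(F)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) failed, Lemma~\ref{lem:raise} would give a blocked partition of level greater than $\ell$. A counterexample to (ii) would itself be such a partition, by (i).

For (iii), suppose that $L$ exists. Choose an inclusion-minimal $E'$ with $L\subseteq E'\subseteq E$ and $f^-(F)\le f(E')+1$. This is possible because $E$ qualifies. We claim that $f^-(E')\le f(F)+1$. If $E'=L$, this is the assumption. Otherwise, for $e\in E'\setminus L$, minimality gives
\[
f(E')\le f(E'-e)+2<f^-(F)+1\le f(F)+1 .
\]
Thus $(E',F;D\cup(E\setminus E'))$ is admissible, contradicting (ii).
\end{proof}

\paragraph{Fixing the cheapest bundle.}
Take a blocked partition of level $\ell$, and from now on let $B$ denote its bundle with $g(B)=\ell$. Every proper superset of $B$ is heavy.

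A \emph{base partition} is an admissible partition $(B,C;R)$, with this fixed $B$, in which $C$ is heavy and $g(R)\ge\ell-1$. The blocked partition just chosen is one. Indeed, $B$ is nonempty, so $C\ne B$, and injectivity gives $g(C)>\ell$. Also $g(R)>\ell+1$, because $g$ rejects $R$. A base partition $(B,C;R)$ is \emph{maximal} if no base partition $(B,C';R')$ has $C'\supsetneq C$.

\begin{lemma}\label{lem:base}
Let $(B,C;R)$ be a maximal base partition, and let $t=\min\{f(B),f(C)\}$. There is a chore $z\in R$ such that $R-z$ is heavy and
\[
f(R-z)>t-1,\qquad f^-(R-z)\le t+1 .
\]
\end{lemma}

\begin{proof}
Write $b=f(B)$ and $c=f(C)$. By admissibility, $f^-(B)\le t+1$ and $f^-(C)\le t+1$. So $f$ accepts $B$, or $C$, in any partition that contains it and whose bundles all have $f$-value at least $t$.

By Lemma~\ref{lem:max}(i), $g$ rejects $R$. Choose $z\in R$ with $g(R-z)>\ell+1$. The function $f$ also rejects $R$. Otherwise $(C,R;B)$ would be admissible, and hence blocked by Lemma~\ref{lem:max}(i), although $B$ is the cheapest bundle for $g$. Therefore $f(R)>t+1$, and so $f(R-z)>t-1$.

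Suppose that $f^-(R-z)>t+1$. Choose $y\in R-z$ attaining this value, and let $D=R-z-y$. Then
\begin{equation}\label{eq:D}
f(D)=f^-(R-z)>t+1,\qquad g(D)\ge g(R-z)-2>\ell-1 .
\end{equation}

\textbf{Neither $B$ nor $C$ can absorb $y$ or $z$.} Let $x\in\{y,z\}$, so that $R-x\supseteq D$. In $(B+x,C;R-x)$, the function $f$ accepts $C$, so it rejects $B+x$ by Lemma~\ref{lem:max}(ii). In $(B,C+x;R-x)$, it accepts $B$, so it rejects $C+x$ by maximality. All bundles involved have $f$-value at least $t$, and hence
\begin{equation}\label{eq:both}
f(B+x)>t+1,\qquad f(C+x)>t+1 .
\end{equation}
Adding $x$ to the cheaper of $B,C$ gives a bundle of value at most $t+2<f(R-x)+1$. Its rejection must therefore be caused by the other of $B,C$. That is,
\begin{equation}\label{eq:cheap}
f(B+x)>c+1\ \text{ if } b\le c,\qquad\quad f(C+x)>b+1\ \text{ if } c<b .
\end{equation}

\textbf{The case $b\le c$.} If $f(D)\le c+1$, consider $(R-z,C;B+z)$. Here $f$ accepts $C$, and it accepts $R-z$ by \eqref{eq:D} and \eqref{eq:cheap}. This contradicts Lemma~\ref{lem:max}(ii).

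If $f(D)>c+1$, consider $(B+y,C+z;D)$. We have $f(B+y)\le t+2$, while the other two bundles exceed $t+1$ by \eqref{eq:D} and \eqref{eq:both}. We also have $f(C+z)\le c+2$, while the other two bundles exceed $c+1$, using \eqref{eq:cheap}. So this partition is admissible, again contradicting Lemma~\ref{lem:max}(ii).

\textbf{The case $c<b$.} Now $t=c$. Let $E=C+z$. Among the heavy subsets of $B+y$ with $f$-value greater than $c$, choose an inclusion-minimal one, $F$. This is possible because $B+y$ qualifies. Put $D'=M\setminus(E\cup F)$, which contains $D$. By \eqref{eq:D} and \eqref{eq:cheap},
\begin{equation}\label{eq:EF}
f(F)\le b+2<f(E)+1,\qquad f(E)\le c+2<f(D')+1,\qquad g(D')>\ell-1 .
\end{equation}
If $f^-(F)\le f(D')+1$, then $f$ accepts $F$ in $(E,F;D')$. The heavy set $L=C$ then contradicts Lemma~\ref{lem:max}(iii), since $f^-(C)\le c<f(F)$.

Hence $f(F)\ge f^-(F)>f(D')+1$. By \eqref{eq:EF}, the bundle $D'$ is then the cheapest for $f$, and $f$ also accepts $E$. So $(E,D';F)$ is admissible, and it is blocked by Lemma~\ref{lem:max}(i). Thus some $w\in F$ satisfies
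\[
g(F-w)>\min\{g(E),g(D')\}+1>\ell .
\]
Moreover, $f(F-w)\ge f(F)-2>f(D')-1>c$. This contradicts the minimality of $F$.

Both cases are impossible, so $f^-(R-z)\le t+1$.
\end{proof}

Two applications of this lemma complete the argument.

\begin{proof}[Proof of Lemma~\ref{lem:flex}]
Take a maximal base partition $(B,C;R)$, with $t$ and $z$ as in Lemma~\ref{lem:base}, and let $L=R-z$. In $(L,C;B+z)$, the function $f$ accepts $L$, and $f^-(C)\le f(B+z)+1$. By Lemma~\ref{lem:max}(ii), this partition is not admissible. Therefore
\[
f^-(C)>f(L)+1>t .
\]
It follows that $f(C)>t$, so $t=f(B)$. Since $f^-(C)\le t+1$, we obtain
\[
f(B)-1<f(L)<f(B)<f(C).
\]
Consequently $(B,L;C+z)$ is admissible, and it is a base partition.

Choose a maximal base partition $(B,C';R')$ with $C'\supseteq L$. Let $t'$ and $z'$ be given by Lemma~\ref{lem:base}, and note that $t'=\min\{f(B),f(C')\}\ge f(L)$. In the partition $(C',R'-z';B+z')$, the bundle $R'-z'$ is heavy and accepted by $f$. We also have $g(B+z')>\ell$ and $f^-(C')\le f(B+z')+1$. Yet the heavy set $L\subseteq C'$ satisfies
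\[
f^-(L)\le t'<f(R'-z')+1 .
\]
This contradicts Lemma~\ref{lem:max}(iii). Hence a flexible partition exists.
\end{proof}

\section{Impossibility Results}

Throughout this section $m=nk+n-1$, so there is one chore too few to give every agent $k+1$ of them. The binary XOS instance of \cite{Chr26} has this form with $k=2$. Our three constructions share the following count.

\begin{proposition}\label{prop:count}
Let $a,b,v$ be positive integers with $ab<n-1$. Suppose that the integer-valued monotone costs $d_1,\dots,d_n$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] Each set of at most $k$ chores costs at most $v$ for every agent, and exactly $v$ for at most $a$ agents.
\item[(ii)] $d_i^-(S)\ge v$ for every agent $i$ and every $(k+1)$-set $S$.
\item[(iii)] $d_i^-(S)\ge v+1$ for every agent $i$ and every $(k+b+1)$-set $S$.
\end{enumerate}
Then every allocation $X$ has agents $i,j$ with $d_i^-(X_i)\ge d_i(X_j)+1$.
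\end{proposition}

\begin{proof}
Some bundle $X_j$ has at most $k$ chores. If the conclusion fails, integrality and (i) give $d_i^-(X_i)\le d_i(X_j)\le v$ for all $i$. By (iii), no agent has more than $k+b$ chores. By (ii), an agent with more than $k$ chores has $d_i(X_j)=v$, so there are at most $a$ such agents. Hence $m\le nk+ab<m$, a contradiction.
\end{proof}

\subsection{Subadditive Cost Functions}

\begin{lemma}[Coloring]\label{lem:color}
Fix $n\ge3$. For all sufficiently large $k$, there is a coloring $\chi$ of the $k$-sets with colors in $[n]$ such that every $(k+1)$-set contains a $k$-set of each color. One may take $k=22$, $m=68$ for $n=3$, and $k=37$, $m=151$ for $n=4$.
\end{lemma}

\begin{proof}
Color the $k$-sets uniformly and independently. A given $(k+1)$-set misses some color with probability at most $n(1-1/n)^{k+1}$. It shares a $k$-subset with $(k+1)(m-k-1)$ other $(k+1)$-sets. The local lemma therefore applies when
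\[
\mathrm e\,n\,(1-1/n)^{k+1}\bigl((k+1)(m-k-1)+1\bigr)\le1 .
\]
The left side tends to $0$ as $k$ grows. In the two stated cases it equals $3\mathrm e\,(2/3)^{23}\cdot1036<0.76$ and $4\mathrm e\,(3/4)^{38}\cdot4295<0.84$.
\end{proof}

\begin{theorem}\label{thm:three}
There are instances with three agents and $68$ chores of each of the following kinds.
\begin{enumerate}
\item[(a)] All marginals lie in $[0,1]$, and no allocation is EFX with error less than $1/2$.
\item[(b)] For any given $\rho>1$, all costs are $\rho$-smooth, and no allocation is $\alpha$-EFX for $1\le\alpha<\sqrt\rho$.
\item[(c)] All costs are subadditive, every single chore costs $1$, and no allocation is $\alpha$-EFX for $1\le\alpha<\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\chi$ from Lemma~\ref{lem:color} with $n=3$ and $k=22$, and define
\[
d_i(S)=\begin{cases}
2, & |S|\ge k+1,\\
1, & |S|=k\text{ and }\chi(S)=i,\\
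0, & \text{otherwise.}
\end{cases}
\]
Proposition~\ref{prop:count} applies with $a=b=v=1$. The costs $d_i/2$ give (a).

For (b), let $c_i(\emptyset)=0$ and $c_i(S)=\rho^{d_i(S)/2}$ for $S\ne\emptyset$. Nonempty bundles cost between $1$ and $\rho$, so $c_i$ is $\rho$-smooth. If $d_i(X_i-e)\ge d_i(X_j)+1$, then $c_i(X_i-e)$ is positive and at least $\sqrt\rho\,c_i(X_j)$.

For (c), take $\rho=2$. Single chores cost $1$. Any two nonempty bundles have total cost at least $2$, and no bundle costs more than $2$, so $c_i$ is subadditive.
\end{proof}

\begin{corollary}
Consider three agents with subadditive costs. If each agent's single-chore costs are positive and within a factor $\kappa$ of one another, then a $\sqrt{1+\kappa}$-EFX allocation exists. For $\kappa=1$, the factor $\sqrt2$ is optimal.
\end{corollary}

\begin{proof}
Such costs are $(1+\kappa)$-smooth. Apply Theorems~\ref{thm:main}(c) and~\ref{thm:three}(c).
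\end{proof}

In the construction above, one chore can raise $d_i$ from $0$ to $2$. A fourth agent brings one more surplus chore, which lets us spread this rise over two steps.

\begin{theorem}\label{thm:four}
For every $n\ge4$, there is an instance with $n$ agents whose costs are subadditive and have binary marginals, and in which no allocation is EFX with error less than $1$. For $n=4$, it has $151$ chores.
\end{theorem}

\begin{proof}
Take $\chi$ from Lemma~\ref{lem:color} with $k\ge3$, using $k=37$ if $n=4$. Define
\[
c_i(S)=\begin{cases}
4, & |S|\ge k+2,\\
3, & |S|=k+1,\text{ or }|S|=k\text{ and }\chi(S)=i,\\
\min\{|S|,2\}, & \text{otherwise.}
\end{cases}
\]
The marginals are binary and single chores cost $1$. This gives $c_i(S\cup T)\le c_i(S)+c_i(T)$ whenever $S$ or $T$ has at most one chore. In all other cases the right side is at least $4$, so $c_i$ is subadditive. Proposition~\ref{prop:count} applies with $a=1$, $b=2$ and $v=3$.
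\end{proof}

\begin{corollary}
For every $n\ge4$, the smallest error that can be guaranteed for marginals in $[0,1]$ is $1$, and the smallest factor that can be guaranteed for $\rho$-smooth costs is $\rho$.
\end{corollary}

\begin{proof}
The first lower bound is Theorem~\ref{thm:four}. For the second, replace its costs by $\rho^{c_i(S)}$ on nonempty bundles. For the upper bounds, monotone chores always admit an allocation that is envy-free up to one item \cite{BSV21}: for all $i,j$ with $X_i\ne\emptyset$, some $e\in X_i$ has $c_i(X_i-e)\le c_i(X_j)$. If $|X_i|\ge2$, this gives $c_i(X_i)\le c_i(X_j)+1$ and $c_i(X_i)\le\rho\,c_i(X_j)$, respectively. Agents with at most one chore satisfy exact EFX.
\end{proof}

\subsection{Binary XOS Cost Functions}

Under a binary XOS function, a bundle of cost $k+1$ contains a $(k+1)$-set all of whose $k$-subsets cost $k$. Lemma~\ref{lem:color} leaves no room for such a set, since its $k$-subsets would all need the same color. We therefore allow a $k$-set to be expensive for two agents.

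\begin{lemma}\label{lem:families}
Fix $n\ge3$. For all sufficiently large $k$, there are families $\mathcal H_1,\dots,\mathcal H_n$ of $k$-sets and $\mathcal I_1,\dots,\mathcal I_n$ of $(k+1)$-sets such that:
\begin{enumerate}
\item[(a)] every $k$-subset of a member of $\mathcal I_i$ belongs to $\mathcal H_i$;
\item[(b)] every $k$-set belongs to at most two of the families $\mathcal H_i$;
\item[(c)] every $(k+1)$-set contains a member of each $\mathcal H_i$;
\item[(d)] every $(k+3)$-set contains a member of each $\mathcal I_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give every $k$-set and every $(k+1)$-set a uniformly random color in $[n]$, and \emph{mark} every $(k+1)$-set with probability $p=k^{-7/4}$. All choices are independent. Note that $mp=O(k^{-3/4})$. The \emph{load} of a $k$-set is the number of marked sets containing it.

Let $\mathcal I_i$ consist of the marked sets of color $i$ whose $k$-subsets all have load at most $2$. Let $\mathcal H_i$ consist of the $k$-subsets of members of $\mathcal I_i$, together with the $k$-sets of color $i$ and load at most $1$. Then (a) holds. For (b), a $k$-set of load at least $3$ lies in no family, and one of load $2$ lies in at most two. A $k$-set of load at most $1$ lies in the family of its own color and at most one other. It remains to avoid the failures of (c) and (d).

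\textbf{Failure of (c).} Fix a $(k+1)$-set $Z$ and an agent $i$. A $k$-subset of $Z$ belongs to $\mathcal H_i$ if it has color $i$ and no marked superset other than possibly $Z$. This has probability $(1-p)^{m-k-1}/n\ge1/(2n)$ for large $k$. These $k+1$ events are independent, because $Z$ is the only $(k+1)$-set containing two of its $k$-subsets. So the failure probability is at most $(1-1/(2n))^{k+1}$.

\textbf{Failure of (d).} Fix a $(k+3)$-set $W$ and an agent $i$. Choose $r=\lfloor k^{1/16}\rfloor$ disjoint blocks in $W$, each of size $\lfloor k^{15/16}\rfloor$. Let $\mathcal Z_h$ consist of the sets $W\setminus P$, where $P$ is a pair inside block $h$. Let $A_h$ be the event that $\mathcal Z_h\cap\mathcal I_i=\emptyset$.

Since $p|\mathcal Z_h|/n=\Theta(k^{1/8})$, with probability $1-o(1)$ some member of $\mathcal Z_h$ is marked and has color $i$. Condition on $Z$ being the first such member in a fixed order. The other sets are still marked independently, each with probability at most $p$. If $Z\notin\mathcal I_i$, then one of its $k$-subsets has two further marked supersets. This has probability at most $(k+1)(mp)^2=o(1)$. Hence $\Pr[A_h]\le1/4$ for large $k$.

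The event $A_h$ uses only the marks and colors of $(k+1)$-sets $J$ that share at least $k$ chores with some $W\setminus P\in\mathcal Z_h$. If $J\subseteq W$, this requires $P$ to meet the pair $W\setminus J$, which is possible for at most two blocks. If $J\not\subseteq W$, it requires $W\setminus J$ to be a triple containing $P$, which is possible for at most one block. By Finner's inequality, the failure probability is at most $\Pr[A_1\cap\dots\cap A_r]\le2^{-r}$.

\textbf{Avoiding all failures.} Each failure event is indexed by an agent and a set $Z$ or $W$. It uses only variables of sets whose symmetric difference with that set has size at most $4$. It therefore shares variables with at most $n(m+1)^8$ other failure events. This number is polynomial in $k$, while both failure probabilities decay faster than any inverse polynomial. The local lemma applies for large $k$.
\end{proof}

\begin{theorem}\label{thm:xos}
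For every $n\ge6$, there is an instance with $n$ agents and binary XOS costs that admits no EFX allocation.
\end{theorem}

\begin{proof}
Take the families of Lemma~\ref{lem:families}. Let $\mathcal F_i$ consist of $\mathcal I_i$, $\mathcal H_i$ and all sets of fewer than $k$ chores, and define $c_i(S)=\max_{F\in\mathcal F_i}|S\cap F|$. By (a), $\mathcal F_i$ is closed under taking subsets, so $c_i(S)$ is the largest size of a member of $\mathcal F_i$ inside $S$.

A set of at most $k$ chores costs at most $k$, with equality for agent $i$ exactly when it lies in $\mathcal H_i$. By (b), equality holds for at most two agents. By (c), every $(k+1)$-set $S$ has $c_i^-(S)\ge k$. By (d), every $(k+3)$-set $S$ properly contains a member of $\mathcal I_i$, so $c_i^-(S)\ge k+1$. Since $4<n-1$, Proposition~\ref{prop:count} applies with $a=b=2$ and $v=k$.
\end{proof}

\paragraph{AI Disclosure.}
This note, including its proofs, was produced by an AI system. The proofs have not been formalized in a proof assistant.

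\begin{thebibliography}{LinLTZ26}

\bibitem[AAC+25]{AAC+25}
H.~Akrami, N.~Alon, B.~R. Chaudhury, J.~Garg, K.~Mehlhorn, and R.~Mehta.
EFX: A simpler approach and an (almost) optimal guarantee via rainbow cycle number.
\emph{Operations Research}, 2025.

\bibitem[AADM24]{AADM24}
M.~Afshinmehr, M.~Ansaripour, A.~Danaei, and K.~Mehlhorn.
Approximate EFX and exact tEFX allocations for indivisible chores: Improved algorithms.
arXiv preprint, 2024.

\bibitem[ABR19]{ABR19}
E.~R. Arunachaleswaran, S.~Barman, and N.~Rathi.
Fair division with a secretive agent.
In \emph{AAAI}, 2019.

\bibitem[AS16]{AS16}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem[BBB+20]{BBB+20}
K.~B\'erczi, E.~R. B\'erczi-Kov\'acs, E.~Boros, F.~T. Gedefa, N.~Kamiyama, T.~Kavitha, Y.~Kobayashi, and K.~Makino.
Envy-free relaxations for goods, chores, and mixed items.
arXiv:2006.04428, 2020.

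\bibitem[BSV21]{BSV21}
U.~Bhaskar, A.~R. Sricharan, and R.~Vaish.
On approximate envy-freeness for indivisible chores and mixed resources.
In \emph{APPROX/RANDOM}, 2021.

\bibitem[BSY23]{BSY23}
X.~Bu, J.~Song, and Z.~Yu.
EFX allocations exist for binary valuations.
In \emph{IJTCS-FAW}, 2023.

\bibitem[Chr26]{Chr26}
V.~Christoforidis.
A note on EFX inapproximability for chores.
arXiv:2605.21448, 2026.

\bibitem[CS24]{CS24}
V.~Christoforidis and C.~Santorinaios.
On the pursuit of EFX for chores: Non-existence and approximations.
In \emph{IJCAI}, 2024. arXiv:2406.10752.

\bibitem[EL75]{EL75}
P.~Erd\H{o}s and L.~Lov\'asz.
Problems and results on 3-chromatic hypergraphs and some related questions.
In \emph{Infinite and Finite Sets}, North-Holland, 1975.

\bibitem[Fin92]{Fin92}
H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Annals of Probability}, 20(4):1893--1901, 1992.

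\bibitem[HT26]{HT26}
W.~He and B.~Tao.
EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence.
arXiv:2606.08872, 2026.

\bibitem[LinLTZ26]{LinLTZ26}
Lin et al.
Work on the non-existence of EFX allocations for binary XOS and binary supermodular chores, 2026.
Cited as described in \cite{Chr26}.

\bibitem[MS26]{MS26}
S.~Mackenzie and M.~Suzuki.
Counterexamples to EFX for submodular and subadditive valuations.
arXiv:2605.06451, 2026.

\bibitem[SV26]{SV26}
N.~Shah and P.~Verma.
Fair division under Boolean valuations: Beyond normalization.
arXiv:2608.29497, 2026.

\bibitem[TWYZ25]{TWYZ25}
B.~Tao, X.~Wu, Z.~Yu, and S.~Zhou.
On the existence of EFX (and Pareto-optimal) allocations for binary chores.
\emph{Theoretical Computer Science}, 2025. arXiv:2308.12177.

\end{thebibliography}

\end{document}
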